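\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[title]{appendix}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Identifying mixed mixture of experts models from finite multilevel designs: pairs, crossing and nesting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mixed mixture of experts (MMoE) can approximate any continuous mixed effects model. We ask which finite multilevel designs tell two MMoE models apart without help from covariates. With normal random effects and parametric experts, pairs of observations suffice, for any number of experts and levels. The key result is that a logistic-normal distribution, in any dimension, is determined by its mean and covariance, and is recovered from them by a strictly concave program. When neither the experts nor the random effect distributions are specified, the answer depends on the design. Eight observations in a crossed design identify any number of linearly independent experts. In contrast, for almost all loadings, no finite nested design identifies them, even if the true effects are normal. For a single level we determine the exceptional loadings exactly, and the required unit size within a factor of two.
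\end{abstract}

\section{Introduction}\label{sec:intro}

A mixture of experts \citep{jacobs} draws each response from one of $g$ distributions $F_1,\ldots,F_g$, called experts, with probabilities set by a gating function. \citet{fung} adapted this construction to multilevel data. In their mixed mixture of experts (MMoE), observation $i$ belongs to a unit $c_l(i)$ at each of $L$ levels, and unit $s$ of level $l$ carries a scalar random effect $w_l^{(s)}\sim\Phi_l$. The effects are independent. Given the effects and the covariates $x_i$, the responses are independent with
\begin{equation}\label{eq:model}
y_i\sim\sum_{j=1}^g\pi_j(z_i)F_j,\qquad z_i=a(x_i)+\sum_{l=1}^L b_l\,w_l^{(c_l(i))},
\end{equation}
where $\pi$ is the softmax function and $b_l$ is a vector of loadings. Fung and Tseung show that these models are dense among continuous mixed effects models, for any continuous $\Phi_l$ and for many families of experts. They interpret the experts as homogeneous subgroups. \citet{tseung} use the model, with normal effects, to classify insurance risks.

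Such an interpretation requires that the distribution of the data determine the experts and the loadings. Denseness gives no assurance of this, since it holds for very different choices of the expert family and of $\Phi_l$. Moreover, units are often small: a policyholder is observed for only a few years. We therefore ask which \emph{finite} designs identify the model, and how much of the answer rests on those two choices.

For parametric experts and independent observations, identifiability is classical \citep{yakowitz,jiang}. For models with random effects, \citet{butler} treat binary responses, and \citet{labouriau} treats generalized linear mixed models through their first two moments. Closest to our setting, \citet{nguyenho} identify a Gaussian admixture model from two observations per unit when the mixing weights are Dirichlet, so that their moments are explicit. With normal effects, the weights in Equation (\ref{eq:model}) are logistic-normal \citep{aitchison}. Their entire distribution determines the normal parameters (see, e.g., \citealp{chaussard}), but a finite design reveals only finitely many moments, and these have no closed form. For $g\ge3$ we know of no earlier result showing that any fixed number of moments suffices.

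A second line of work leaves the components unspecified. If all observations of a unit come from the same component, then three observations identify linearly independent components \citep{allman}, and $2g-1$ identify arbitrary ones \citep{vandermeulen}. In the MMoE each observation selects its own expert, and variation in the weights alone gives only partial identification \citep{henry}. Point identification is available for Dirichlet weights \citep{anandkumar,do}, or when each component has an outcome that no other component produces \citep{arora}. We use neither assumption.

This paper makes four contributions. Firstly, we prove that a logistic-normal distribution is determined by its first two moments, and we deduce exactly which replicated designs identify the MMoE with normal effects. Secondly, we show that a $2\times2$ crossed design with two observations per cell identifies the experts, with no parametric assumption on them or on the $\Phi_l$. Thirdly, we show that for almost all loadings no finite nested design does so. Fourthly, for $L=1$ we characterize the exceptional loadings by an arithmetic condition.

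Section \ref{sec:design} fixes notation and Section \ref{sec:normal} treats normal effects. Sections \ref{sec:crossed} and \ref{sec:nested} treat unspecified experts in crossed and nested designs. Section \ref{sec:example} gives two examples and Section \ref{sec:disc} discusses limitations. The proofs are in the appendices.

\section{Multilevel designs and the MMoE}\label{sec:design}

Let $g\ge2$ and $n=g-1$, and take class $g$ as the reference. For $z\in\R^n$ put
\[
\lambda(z)=\log\Big(1+\sum_{j=1}^ne^{z_j}\Big),\qquad
\pi(z)=\nabla\lambda(z),\qquad
C(z)=\nabla^2\lambda(z)=\diag\pi-\pi\pi^T .
\]
Thus $\pi=(\pi_1,\ldots,\pi_n)$, the last weight is $\pi_g=1-\sum_{j\le n}\pi_j$, and $0\prec C\preceq I$. In Equation (\ref{eq:model}) we have $b_l\in\R^n$, and we allow any function $a:\mathcal X\to\R^n$. We set $a_g=0$ and $b_{lg}=0$. All uniqueness statements are up to a relabelling of the classes, which may change the reference class.

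\begin{definition}
A design consists of a number $N$ of observations and maps $c_1,\ldots,c_L$. The cell of observation $i$ is $(c_1(i),\ldots,c_L(i))$. The sharing vector of two observations $i\ne i'$ is $(1\{c_l(i)=c_l(i')\})_{l\le L}\in\R^L$. The design is replicated if some cell contains at least two observations. It is nested if $c_l(i)=c_l(i')$ implies $c_{l-1}(i)=c_{l-1}(i')$ for all $l\ge2$.
\end{definition}

\begin{definition}
Two models are equivalent on a design if they give the same distribution of $(y_1,\ldots,y_N)$ for all $x_1,\ldots,x_N\in\mathcal X$.
\end{definition}

Our positive results use only the case $x_1=\cdots=x_N$. In particular they hold when there are no covariates.

\section{Identifiability under normal random effects}\label{sec:normal}

We begin with the parametric specification used in applications.

\begin{assumption}\label{as:family}
The experts are distinct members of a known family of distributions, every finite subset of which is linearly independent.
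\end{assumption}

\begin{assumption}\label{as:normal}
The contributions of the units to $z_i$ are independent, and those of level $l$ have distribution $N(0,\Sigma_l)$ with $\Sigma_l\succeq0$.
\end{assumption}

Assumption \ref{as:family} is equivalent to identifiability of finite mixtures from the family \citep{yakowitz}. It holds for normal, log-normal and gamma experts. Assumption \ref{as:normal} includes Equation (\ref{eq:model}) with standard normal $\Phi_l$, for which $\Sigma_l=b_lb_l^T$. It also includes gates with a separate effect for each class, as in \citet{ng}.

Once the experts are known, two observations from one cell reveal exactly
\[
p=\E\,\pi(z),\qquad M=\E\,\pi(z)\pi(z)^T,\qquad z\sim N(\mu,\Sigma),
\]
where $\mu=a(x)$ and $\Sigma=\sum_l\Sigma_l$. The pair $(p,M)$ has as many coordinates as $(\mu,\Sigma)$, so there are no spare equations to rule out multiple solutions. The next theorem rules them out by monotonicity. Write $\mathcal P=\{p\in\R^n:p_j>0,\ \sum_jp_j<1\}$ and
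\[
\Psi_p(\Sigma)=\min_{\mu\in\R^n}\big\{\E_{z\sim N(\mu,\Sigma)}\lambda(z)-p^T\mu\big\}.
\]

\begin{theorem}\label{thm:moments}
Let $p\in\mathcal P$.
\begin{enumerate}
\item[(i)] For each $\Sigma\succeq0$ there is exactly one $\mu$ with $\E\pi(z)=p$. Denote the corresponding $M$ by $M_p(\Sigma)$.
\item[(ii)] For distinct $\Sigma,\Sigma'\succeq0$,
\[
\tr\big[(\Sigma'-\Sigma)\{M_p(\Sigma')-M_p(\Sigma)\}\big]>0 .
\]
Hence the map $(\mu,\Sigma)\mapsto(p,M)$ is injective, singular $\Sigma$ included.
\item[(iii)] $\Psi_p$ is strictly concave, and $\Sigma$ is the unique maximizer over $S\succeq0$ of
\begin{equation}\label{eq:program}
\Psi_p(S)-\tfrac12\tr\big[S\{\diag p-M_p(\Sigma)\}\big].
\end{equation}
\end{enumerate}
\end{theorem}

The proof, in Appendix \ref{app:moments}, reduces (ii) to a variance inequality with the matrix weight $C$. We prove that inequality by the $L^2$ method of \citet{cordero}, who extended the Brascamp--Lieb variance inequality to the matrix weights introduced by \citet{raufi}. The curvature formula we use is a real form of the classical Nakano semipositivity of the tangent bundle of projective space. What is new is the reduction, and the observation that this curvature supplies the constant that the moment problem requires.

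\begin{theorem}\label{thm:normal}
Fix a replicated design, and consider models satisfying Assumptions \ref{as:family} and \ref{as:normal}. If the sharing vectors span $\R^L$, then equivalent models have the same $g$, experts, function $a$ and matrices $\Sigma_1,\ldots,\Sigma_L$. The distributions of pairs of observations suffice for this conclusion. If the sharing vectors do not span $\R^L$, there are equivalent models of the form (\ref{eq:model}) with different $\Sigma_l$.
\end{theorem}

In particular, each $b_l$ is identified up to its sign. For $L=1$, two observations per unit suffice, whatever the value of $g$. One observation does not suffice without covariates, by Theorem \ref{thm:moments}(i).

\begin{remark}
Replace $(p,M_p(\Sigma))$ in Equation (\ref{eq:program}) by estimates with $\hat p\in\mathcal P$ and $\diag\hat p-\hat M\succ0$. Since $\Psi_{\hat p}(S)\le\log g+\sqrt{\tr S}$, a unique maximizer still exists. Moment matching for the gate is therefore a concave optimization problem.
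\end{remark}

\section{Unspecified experts in crossed designs}\label{sec:crossed}

We now regard both the experts and the $\Phi_l$ in Equation (\ref{eq:model}) as unknown distributions.

\begin{assumption}\label{as:indep}
The probability measures $F_1,\ldots,F_g$ are linearly independent.
\end{assumption}

\begin{assumption}\label{as:cont}
For every $l$, the distribution $\Phi_l$ has no atoms and the loadings $b_{l1},\ldots,b_{lg}$ are distinct.
\end{assumption}

The feature of a design that matters is a linear dependence among its cells.

\begin{definition}
A contrast is a family of integers $m_\kappa$, indexed by the cells and not all zero, whose sum over the cells of any one unit is zero. A design carries the contrast if each cell $\kappa$ contains at least $2|m_\kappa|$ observations.
\end{definition}

For example, cross two units of one level with two units of another, hold any further levels fixed, and take two observations per cell. These eight observations carry the contrast $m_{11}=m_{22}=1$, $m_{12}=m_{21}=-1$.

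\begin{theorem}\label{thm:crossed}
Suppose that two models satisfying Assumptions \ref{as:indep} and \ref{as:cont} are equivalent on a design that carries a contrast. Then they have the same $g$ and the same experts. In particular, when $L\ge2$, eight observations suffice for every $g$.
\end{theorem}

A contrast gives a binomial identity among the gating weights, of the kind familiar from log-linear models \citep{diaconis}. Replication makes the mean square of that identity observable, much as tensor powers are used by \citet{vandermeulen}. The main step, in Appendix \ref{app:crossed}, is to show that the identity holds in only one basis of the span of the experts.

\begin{remark}
The proof of Theorem \ref{thm:normal} needs the known family only to determine the experts. Hence, for $L=2$ with standard normal effects, the eight observations identify all of $g$, $F_1,\ldots,F_g$, $a$, $\pm b_1$ and $\pm b_2$ under Assumptions \ref{as:indep} and \ref{as:cont}.
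\end{remark}

\section{Unspecified experts in nested designs}\label{sec:nested}

In a nested design every cell is a unit of level $L$, so there is no contrast. We show that in general nothing takes its place. Throughout this section there are no covariates.

\subsection{Non-identifiability for almost all loadings}

\begin{theorem}\label{thm:nested}
Let $g\ge2$ and $L\ge1$. The following holds for Lebesgue almost all $(b_1,\ldots,b_L)$. Take any intercept $a$, any linearly independent experts, standard normal $\Phi_1,\ldots,\Phi_L$, and any integer $N\ge1$. For every column-stochastic $g\times g$ matrix $A$ close enough to $I$, there is a distribution $\Phi_1'$ with $\frac12\le d\Phi_1'/d\Phi_1\le\frac32$ such that the replacement
\[
F_j\ \longrightarrow\ F_j'=\sum_{k=1}^gA_{kj}F_k,\qquad \Phi_1\ \longrightarrow\ \Phi_1'
\]
gives an equivalent model on every nested design with at most $N$ observations per level-$1$ unit.
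\end{theorem}

Both models satisfy Assumptions \ref{as:indep} and \ref{as:cont}. Thus every sufficiently small contamination of the experts by one another is undetectable, even if $g$, $a$, all loadings and $\Phi_2,\ldots,\Phi_L$ are known. The proof rests on the algebraic independence of iterated logistic-normal integrals. Our use of their divergent expansions was suggested by the growth theorem of \citet{maillet} for formal solutions of algebraic differential equations, although that theorem is not needed.

\subsection{The exceptional loadings for a single level}

Let $L=1$ and $\mathcal B=\{b_{11},\ldots,b_{1g}\}\subset\R$. For $d\ne0$ and $b\in\mathcal B$, let $h_d(b)$ be the largest $k\ge0$ such that $b,b+d,\ldots,b+kd$ all lie in $\mathcal B$.

\begin{definition}
A function $h:\mathcal B\to\R$ is $D$-additive if, for $u_1,\ldots,u_D\in\mathcal B$, the sum $\sum_ih(u_i)$ depends only on $\sum_iu_i$. Let $D(\mathcal B)$ be the least $D\ge2$ such that $h_d$ fails to be $D$-additive for every nonzero $d\in\mathcal B-\mathcal B$. If there is no such $D$, put $D(\mathcal B)=\infty$.
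\end{definition}

The $D$-additive functions are the Freiman homomorphisms of order $D$ \citep{tao}. They are also additive of every lower order.

\begin{theorem}\label{thm:arith}
Let $L=1$. Consider a model satisfying Assumptions \ref{as:indep} and \ref{as:cont}, and $N$ observations from one unit.
\begin{enumerate}
\item[(i)] If $N\ge2D(\mathcal B)$, every equivalent model satisfying these assumptions has the same experts.
\item[(ii)] If $N<D(\mathcal B)$, some equivalent model satisfying these assumptions has the same loadings and different experts.
\end{enumerate}
Hence some finite unit size identifies the experts if and only if $D(\mathcal B)<\infty$.
\end{theorem}

The deformations used for (ii) are analogues of the root automorphisms of toric varieties \citep{demazure,bruns}.

\section{Illustration}\label{sec:example}

Consider a binary response and two experts with success probabilities $u<v$. In the $2\times2$ crossed design, let $p_{ij}$ be the success probability in cell $(i,j)$ given the effects. Put
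\[
s=p_{11}+p_{22},\quad r=p_{11}p_{22},\quad s'=p_{12}+p_{21},\quad r'=p_{12}p_{21}.
\]
The gating odds in cell $(i,j)$ are $(p_{ij}-u)/(v-p_{ij})$, and their products over the two diagonals are equal. Expanding this equality and dividing by $v-u$ gives
\[
rs'-r's=(u+v)(r-r')-uv\,(s-s').
\]
So $u+v$ and $-uv$ are the coefficients of a linear regression with no error term. Its normal equations have degree at most two in each $p_{ij}$, and so can be computed from the distribution of the eight observations.

Next take $L=1$ and $\mathcal B=\{0,k,m\}$, with coprime integers $0<k<m$ and $m\ge3$. The shortest nontrivial additive relation equates $m$ copies of $k$ with $k$ copies of $m$ and $m-k$ zeros. Hence every function is $D$-additive for $D<m$, and only affine functions are $m$-additive. Each relevant $h_d$ is the indicator of one point and is not affine, so $D(\mathcal B)=m$. For an arithmetic progression with step $d$, the function $h_d$ is affine. For $\{0,1,\sqrt5\}$, every function is additive of every order. Theorem \ref{thm:arith} gives the following.
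\begin{center}
\begin{tabular}{ll}
\hline
Loadings & Smallest unit size that identifies the experts\\
\hline
$\{0,1,3\}$ & between $3$ and $6$\\
$\{0,100,301\}$ & between $301$ and $602$\\
$\{0,1,2\}$ or $\{0,1,\sqrt5\}$ & no finite size\\
\hline
\end{tabular}
\end{center}

\section{Discussions}\label{sec:disc}

If the expert family and the normality of the effects are trusted, very small designs identify the whole MMoE. If neither is trusted, crossed data still determine the subgroups. Nested data with bounded unit sizes and no covariates generally do not, so subgroups fitted to such data depend on the specification.

Several questions remain open. Theorem \ref{thm:normal} does not cover designs without replication, or pairs that are observed only at unequal covariate values. We do not claim that eight is the smallest possible number in Theorem \ref{thm:crossed}. Finally, Theorem \ref{thm:nested} does not quantify how the undetectable contamination depends on $N$.

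\begin{appendices}

\section{Proof of Theorem \ref{thm:moments}}\label{app:moments}

We use the standard Gaussian interpolation formula. Let $z\sim N(\mu_t,\Sigma+tH)$, where $\Sigma\succeq0$, $\Sigma+H\succeq0$ and $\mu_t$ is continuously differentiable. If $\varphi$ is smooth with bounded derivatives of all positive orders, then
\begin{equation}\label{eq:interp}
\frac{d}{dt}\E\varphi(z)=\E\,\mathcal D\varphi(z),\qquad
\mathcal D\varphi=\tfrac12\tr(H\nabla^2\varphi)+\dot\mu_t^T\nabla\varphi,\qquad 0<t<1 .
\end{equation}
This follows from Gaussian integration by parts on writing $z=\mu_t+\sqrt{1-t}\,Z_0+\sqrt t\,Z_1$, with independent $Z_0\sim N(0,\Sigma)$ and $Z_1\sim N(0,\Sigma+H)$. It does not require invertible covariances. For matrices, $|\cdot|$ denotes the Frobenius norm.

\subsection{Step 1: A variance inequality with weight $C$}

Write $z=\mu+Bw$, where $w\sim N(0,I_n)$ and $B=\Sigma^{1/2}$ has columns $B_1,\ldots,B_n$. For $\R^n$-valued functions of $w$, define $\langle u,v\rangle=\E[u^TC(z)v]$, with norm $\|\cdot\|$. Let $\sigma$ be the largest eigenvalue of $\Sigma$.

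\begin{lemma}\label{lm:variance}
Let $H$ be symmetric and put $T=\E\tr(HCHC)$. Let $f=H\pi(z)-k$, where the constant vector $k$ is such that $\E[Cf]=0$. Then
\[
\|f\|^2\le\frac{\sigma}{1+2\sigma}\,T .
\]
\end{lemma}

\begin{proof}
For $u,v\in\R^n$ put $\Gamma(u)v=u\circ v-(\pi^Tu)v-(\pi^Tv)u$, where $\circ$ is the coordinatewise product. The derivative of $C(z)$ in the direction $u$ is $C\Gamma(u)$. Indeed, applied to $v$, both matrices give the vector with coordinates
\[
\pi_j\big\{(u_j-\pi^Tu)(v_j-\pi^Tv)-u^TCv\big\}.
\]
Write $\partial_i=\partial/\partial w_i$ and $\delta_iu=-\partial_iu-\Gamma(B_i)u+w_iu$. Integration by parts gives $\langle\partial_iv,u\rangle=\langle v,\delta_iu\rangle$ for smooth $u,v$, one of which has compact support. Since $\partial_j\pi=CB_j$,
\begin{equation}\label{eq:comm}
\partial_j\delta_iu-\delta_i\partial_ju=1\{i=j\}\,u+(B_i^TCB_j)u+(u^TCB_j)B_i .
\end{equation}

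Let $v$ be smooth with compact support, and put $u_i=\partial_iv$ and $\mathcal Lv=\sum_i\delta_iu_i$. Then $\|\mathcal Lv\|^2=\sum_{i,j}\langle\partial_j\delta_iu_i,u_j\rangle$, so Equation (\ref{eq:comm}) gives
\[
\|\mathcal Lv\|^2=\sum_{i,j}\|\partial_i\partial_jv\|^2+\sum_i\|u_i\|^2
+\E\sum_{i,j}\big\{(B_i^TCB_j)(u_i^TCu_j)+(u_i^TCB_j)(B_i^TCu_j)\big\}.
\]
Put $U=\sum_iC^{1/2}u_iB_i^TC^{1/2}$ and $S=(U+U^T)/2$. The last sum equals $\tr(U^TU)+\tr(U^2)=2|S|^2$. Therefore
\begin{equation}\label{eq:bochner}
\|\mathcal Lv\|^2\ge\sum_i\|u_i\|^2+2\,\E|S|^2 .
\end{equation}

Put $\tilde H=C^{1/2}HC^{1/2}$, so that $T=\E|\tilde H|^2$. We have $\partial_if=HCB_i$, and $\tilde H$ is symmetric, so
\[
\langle f,\mathcal Lv\rangle=\sum_i\langle\partial_if,u_i\rangle=\E\tr(\tilde HU^T)=\E\tr(\tilde HS).
\]
Also $\sum_i\|\partial_if\|^2=\E|\tilde HC^{1/2}B|^2\le\sigma T$, because $C\preceq I$. The Cauchy--Schwarz inequality now gives two bounds:
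\[
\langle f,\mathcal Lv\rangle^2\le\sigma T\sum_i\|u_i\|^2,\qquad
\langle f,\mathcal Lv\rangle^2\le T\,\E|S|^2 .
\]
Adding $2\sigma$ times the second to the first and using Equation (\ref{eq:bochner}), we obtain
\begin{equation}\label{eq:dual}
(1+2\sigma)\langle f,\mathcal Lv\rangle^2\le\sigma T\,\|\mathcal Lv\|^2 .
\end{equation}

It remains to show that $f$ is a norm limit of functions $\mathcal Lv$. This is Fact 9 of \citet{cordero}, and we recall the argument. Suppose that $\|h\|<\infty$ and that $h$ is orthogonal to every $\mathcal Lv$. Then $\mathcal Lh=0$ in the sense of distributions. The operator $\mathcal L$ is $-\Delta$ plus first-order terms with smooth coefficients, so $h$ is smooth. For a smooth, compactly supported scalar function $\chi$,
\[
0=\langle\mathcal Lh,\chi^2h\rangle=\sum_i\|\partial_i(\chi h)\|^2-\E\big[|\nabla\chi|^2h^TCh\big].
\]
Take $\chi=1$ on growing balls, with $\sup|\nabla\chi|\to0$. It follows that $h$ is constant, so $\langle f,h\rangle=0$. Hence $f$ lies in the closure of the range of $\mathcal L$. Letting $\mathcal Lv\to f$ in Equation (\ref{eq:dual}) proves the lemma.
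\end{proof}

\subsection{Step 2: Moving the covariance with $p$ fixed}

The function $\mu\mapsto\E\lambda(z)-p^T\mu$ has Hessian $\E C\succ0$. By Jensen's inequality it is at least $\max(0,\mu_1,\ldots,\mu_n)-p^T\mu$, which tends to infinity with $|\mu|$ because $p\in\mathcal P$. It therefore has a unique critical point, which is its minimizer. This proves (i).

Let $H=\Sigma'-\Sigma\ne0$ and $\Sigma_t=\Sigma+tH$. Let $\mu_t$ be the corresponding minimizer and put $M_t=M_p(\Sigma_t)$. The lower bound above keeps $\mu_t$ bounded, so uniqueness makes it continuous on $[0,1]$. By the implicit function theorem it is continuously differentiable on $(0,1)$.

Let $\eta$ be the vector of diagonal entries of $H$. Then $\tr(HC)=\eta^T\pi-\pi^TH\pi$. Since $\pi=\nabla\lambda$ and $C=\nabla^2\lambda$,
\[
\mathcal D\pi=\tfrac12\nabla\tr(HC)+C\dot\mu_t=-Cf,\qquad f=H\pi-\tfrac12\eta-\dot\mu_t .
\]
As $\E\pi=p$ for all $t$, Equation (\ref{eq:interp}) gives $\E[Cf]=0$. By the product rule,
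\[
\mathcal D(\pi^TH\pi)=\tr(HCHC)+2(H\pi)^T\mathcal D\pi .
\]
Take expectations, and note that $\langle H\pi,f\rangle=\|f\|^2$ because $H\pi-f$ is constant. Lemma \ref{lm:variance}, applied to $(\mu_t,\Sigma_t)$, yields
\begin{equation}\label{eq:mono}
\frac{d}{dt}\tr(HM_t)=T-2\|f\|^2\ge\frac{T}{1+2\sigma}>0 .
\end{equation}
Integrating over $t$ proves the inequality in (ii). Thus $(p,M)$ determines $\Sigma$, and then $\mu$ by (i).

Finally, Equation (\ref{eq:interp}) and $\E\pi=p$ give
\[
\frac{d}{dt}\Psi_p(\Sigma_t)=\tfrac12\E\tr(HC)=\tfrac12\tr[H(\diag p-M_t)].
\]
This is strictly decreasing by Equation (\ref{eq:mono}), so $\Psi_p$ is strictly concave. Along $S=\Sigma_t$, the derivative of (\ref{eq:program}) is $\frac12\tr[H(M_0-M_t)]<0$. Since $\Sigma'$ was arbitrary, (iii) follows. \qed

\section{Proof of Theorem \ref{thm:normal}}

Give all observations the same covariate value $x$. One observation is a mixture of the experts with positive weights, so Assumption \ref{as:family} determines $g$ and the experts. The products $F_j\otimes F_k$ are linearly independent. Hence the distribution of a pair determines $\E\pi(z_i)$ and $\E\pi(z_i)\pi(z_{i'})^T$. Applied to a pair from one cell, Theorem \ref{thm:moments} determines $a(x)$ and $\Sigma=\sum_l\Sigma_l$.

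For a pair with sharing vector $s$, the logits $z,z'$ are jointly normal. Each has the known distribution $N(a(x),\Sigma)$, and their cross-covariance is $R=\sum_ls_l\Sigma_l$. Suppose that an equivalent model has cross-covariance $R+H$ with $H\ne0$. Interpolate linearly between the two joint covariances. Equation (\ref{eq:interp}) in dimension $2n$ gives
\[
\frac{d}{dt}\E\big[\pi(z)^TH\pi(z')\big]=\E\tr\{HC(z)HC(z')\}=\E\big|C(z)^{1/2}HC(z')^{1/2}\big|^2>0,
\]
which contradicts equivalence. So $\sum_ls_l\Sigma_l$ is determined for every sharing vector $s$. If these vectors span $\R^L$, every $\Sigma_l$ is determined.

Otherwise choose $\tau\ne0$ orthogonal to all sharing vectors, which include $(1,\ldots,1)$. Fix $b\ne0$ and take $b_l=\sqrt{1+\epsilon\tau_l}\,b$ for small $\epsilon$. The joint normal distribution of $(z_1,\ldots,z_N)$ does not depend on $\epsilon$, so these models are equivalent. \qed

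\section{Proof of Theorem \ref{thm:crossed}}\label{app:crossed}

We use the following \emph{identity principle}: a real analytic function on $\R^m$ that vanishes almost everywhere for a product of atomless probability measures vanishes identically. For $m=1$ this holds because a nonzero analytic function has countably many zeros. The general case follows by induction and Fubini's theorem.

Fix a common covariate value, and mark the second model by primes. Put $\gamma_j=(b_{1j},\ldots,b_{Lj})\in\R^L$. In a cell with effects $w\in\R^L$, the weight $\pi_j$ is proportional to $\exp(a_j+\gamma_j^Tw)$, for $j=1,\ldots,g$.

\subsection{Step 1: The span of the experts}\label{app:span}

Two observations from one cell have distribution $P=\sum_{j,k\le g}\E[\pi_j\pi_k]\,F_j\otimes F_k$. The $g\times g$ coefficient matrix is positive definite, by the identity principle and the linear independence of distinct exponentials. By Assumption \ref{as:indep}, the vectors $(F_k(Y))_{k\le g}$ span $\R^g$ as $Y$ ranges over measurable sets. Hence the measures $P(\cdot\times Y)$ span $V=\operatorname{span}(F_1,\ldots,F_g)$.

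The same holds for the second model. So $g'=g$, and $F_j=\sum_kA_{kj}F_k'$ for an invertible matrix $A$.

\subsection{Step 2: Transferring the contrast}

In the first model, the conditional distribution in cell $\kappa$ is $\sum_kq_{\kappa k}F_k'$, where $q_{\kappa k}=\sum_jA_{kj}\pi_j(z_\kappa)$. In the second it is $\sum_kq'_{\kappa k}F_k'$, where $q'_{\kappa k}=\pi_k(z'_\kappa)$. Compare the coefficients of products of the $F_k'$ in the joint distribution. This shows that every polynomial of degree at most $2|m_\kappa|$ in the variables of each cell $\kappa$ has the same expectation at $q$ as at $q'$.

Write $m_\kappa^\pm$ for the positive and negative parts of $m_\kappa$, and define
\[
R_k(q)=\prod_\kappa q_{\kappa k}^{m_\kappa^+}q_{\kappa g}^{m_\kappa^-}-\prod_\kappa q_{\kappa k}^{m_\kappa^-}q_{\kappa g}^{m_\kappa^+}.
\]
Since $m$ is a contrast, $\sum_\kappa m_\kappa z'_\kappa=0$, and therefore $R_k(q')=0$. It follows that $\E R_k(q)^2=0$. By the identity principle, $R_k(q)=0$ for all real values of the effects. The polynomial $R_k$ is homogeneous in each cell, so the identity persists when $q_{\kappa k}$ is replaced by $K_k(w_\kappa)$, where $w_\kappa$ lists the effects of cell $\kappa$ and
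\[
K_k(w)=\sum_{j=1}^gA_{kj}\exp(a_j+\gamma_j^Tw).
\]

\subsection{Step 3: The matrix $A$ is a permutation}

Choose $v\in\R^L$ such that distinct vectors of the form $\gamma_j-\gamma_{j'}$, including $0$, have distinct inner products with $v$. Let $j(k)$ maximize $\gamma_j^Tv$ subject to $A_{kj}\ne0$. Then
\[
K_k(w)=\alpha_k\exp(\gamma_{j(k)}^Tw)\{1+E_k(w)\},\qquad\alpha_k\ne0,
\]
where $E_k$ is a linear combination of exponentials $\exp(d^Tw)$ with $d=\gamma_j-\gamma_{j(k)}$ and $d^Tv<0$. By Assumption \ref{as:cont}, all coordinates of each such $d$ are nonzero.

For large $t$, the function $r=\log(1+E_k)-\log(1+E_g)$ is defined on the cube $tv+(-1,1)^L$. A contrast annihilates affine functions of $w_\kappa$. So Step 2 gives $\sum_\kappa m_\kappa r(w_\kappa)=0$ whenever all $w_\kappa$ lie in this cube. Choose a cell with $m_\kappa\ne0$, and differentiate once in each of its $L$ effects. No other cell involves all of them, and therefore $\partial_1\cdots\partial_Lr=0$ on the cube.

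Suppose that $E_k\ne E_g$, and let $\alpha\exp(d^Tw)$ be the nonzero term of $E_k-E_g$ with the largest $d^Tv$. We have
\[
r=(E_k-E_g)\int_0^1\frac{ds}{1+sE_k+(1-s)E_g}.
\]
At $w=tv$, as $t\to\infty$, the integral tends to $1$ and its derivatives tend to $0$. Thus
\[
\partial_1\cdots\partial_Lr(tv)=\{\alpha\,d_1\cdots d_L+o(1)\}\exp(t\,d^Tv),
\]
which is nonzero for large $t$. This is a contradiction, so all the $E_k$ are equal.

The $K_k$ are linearly independent, so the indices $j(k)$ are distinct. One of them therefore minimizes $\gamma_j^Tv$ over all $j$, and for that $k$ we have $E_k=0$. Hence every $E_k$ vanishes, and each $F_j$ is a multiple of a single $F'_k$. Both are probability measures, so they are equal. \qed

\section{Proof of Theorem \ref{thm:nested}}

We assume that, for every choice of the reference class,
\begin{enumerate}
\item[(a)] $b_{11},\ldots,b_{1n}$ are linearly independent over $\mathbb Q$;
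\item[(b)] the numbers $\exp(b_{lj}b_{lk}/2)$, for $2\le l\le L$ and $j\le k\le n$, are algebraically independent over $\mathbb Q$.
\end{enumerate}
Both conditions hold almost everywhere. For (b), a nonzero polynomial in these numbers is a nontrivial combination of exponentials of distinct quadratic forms in the loadings. It is thus a nonzero analytic function, and there are only countably many rational polynomials. We take as reference the class with the smallest level-$1$ loading, so that $b_{1j}>0$ for all $j\le n$.

\subsection{Step 1: Reduction to a nonsingular covariance}

\begin{lemma}\label{lm:tilt}
Let measurable maps $\varphi_\theta:\R\to[0,1]^D$ converge pointwise to $\varphi$ as $\theta\to\theta_0$. Suppose that $\varphi$ has a nonsingular covariance matrix under $\Phi$. Then, for $\theta$ near $\theta_0$, there is a distribution $\Phi'$ with $\frac12\le d\Phi'/d\Phi\le\frac32$ and $\int\varphi_\theta\,d\Phi'=\int\varphi\,d\Phi$.
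\end{lemma}

\begin{proof}
By bounded convergence, the mean $m_\theta$ and covariance $V_\theta$ of $\varphi_\theta$ tend to the mean $m$ and the covariance of $\varphi$. Take $d\Phi'/d\Phi=1+(m-m_\theta)^TV_\theta^{-1}(\varphi_\theta-m_\theta)$.
\end{proof}

Put $f_{L+1}=\pi$. For $l=L,\ldots,1$, let $h_l$ be the vector of all monomials of degrees $1$ to $N$ in the coordinates of $f_{l+1}$, and put
\[
f_l(z)=\int h_l(z+b_lw)\,\Phi_l(dw).
\]
Write the conditional distribution of an observation as $F_g+\sum_{k\le n}\pi_k(F_k-F_g)$, and expand the product over the observations. In a nested design, the effects can be integrated out one level at a time, starting from level $L$. Each unit contains at most $N$ subunits or observations. So each coefficient of the expansion is a product of coordinates of $f_1(a)$.

For the modified model the same expansion holds, with $\pi_k$ replaced by $\sum_jA_{kj}\pi_j$. The recursion then produces a map $h_1^A$, with coordinates in $[0,1]$, that tends to $h_1$ pointwise as $A\to I$. The two models are equivalent provided that $\int h_1^A(a+b_1w)\,\Phi_1'(dw)=f_1(a)$. By Lemma \ref{lm:tilt} and the continuity of $h_1$, it suffices to prove that
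\begin{equation}\label{eq:goal}
\text{no nonconstant polynomial in $f_2$ vanishes on the line $a+b_1\R$.}
\end{equation}

\subsection{Step 2: Expansions in exponentials}

Put $t_j=e^{z_j}$ and $s=\sum_jt_j$. Multi-indices $\nu$ range over $\{0,1,\ldots\}^n$, with $|\nu|=\sum_j\nu_j$. Say that a bounded function $f$ on $\R^n$ has the formal expansion $\sum_\nu c_\nu t^\nu$ if, for every $k$,
\[
f(z)-\sum_{|\nu|<k}c_\nu t^\nu=O(s^k)\quad\text{uniformly on }\R^n .
\]
The bound is automatic for $s\ge1$, so expansions can be added and multiplied. The function $\pi_j=t_j/(1+s)$ has its Taylor series as its expansion. Averaging $f(z+bw)$ over a standard normal $w$ multiplies $c_\nu$ by $\exp\{(b^T\nu)^2/2\}$. The remainder bound is preserved because $w$ has all exponential moments. Hence every $f_l$ has an expansion.

By (a) and positivity, the numbers $b_1^T\nu$ are distinct and tend to infinity with $|\nu|$. Letting $w\to-\infty$ shows that a function vanishing on $a+b_1\R$ has zero expansion.

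Call a vector $f$ of formal series \emph{free} if $P(f)$ has infinitely many nonzero coefficients for every nonconstant real polynomial $P$. Statement (\ref{eq:goal}) will follow once the expansion of $f_2$ is shown to be free.

The expansion of $f_{L+1}=\pi$ is free. Indeed, if the Taylor series of $P(\pi)$ terminates, then the rational function $P(\pi)$ is a polynomial in $t$. It is bounded on the positive orthant and hence constant. Since $\pi$ has open range, $P$ is constant.

\subsection{Step 3: Normal averaging preserves freeness}

\begin{lemma}\label{lm:free}
Let $\mathbb K\subset\R$ be a field, and let $c_\nu\in\mathbb K^D$ be such that $\{c_\nu:|\nu|>m\}$ spans $\R^D$ for every $m$. Let $b\in\R^n$ be such that the numbers $q_{jk}=\exp(b_jb_k/2)$, $j\le k$, are algebraically independent over $\mathbb K$. Then $f=\sum_\nu c_\nu\exp\{(b^T\nu)^2/2\}\,t^\nu$ is free.
\end{lemma}

\begin{proof}
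Write the monomials in the $q_{jk}$ as $q^R=\exp(b^TRb/2)$, where $R$ is symmetric with integer diagonal and half-integer off-diagonal entries. Distinct monomials are linearly independent over $\mathbb K$, and $f=\sum_\nu c_\nu q^{\nu\nu^T}t^\nu$.

Suppose that $P$ is nonconstant and that $P(f)$ has no terms of degree above $m$. This is a homogeneous linear system over $\mathbb K(q)$ for the nonconstant coefficients of $P$, so it has a nonzero solution in that field. After clearing denominators we may assume that $P=\sum_Rq^RP_R$, a finite sum in which each $P_R$ has coefficients in $\mathbb K$. Let $P_{R_0}$ have the largest degree, say $k\ge1$. Let $\tilde P\ne0$ be the symmetric $k$-linear form of its leading part, and put $\rho=\max_R|R-R_0|$.

Call a tuple $(\nu_1,\ldots,\nu_r)$ \emph{rigid} if every tuple $(\nu'_1,\ldots,\nu'_r)$ of multi-indices with
\begin{equation}\label{eq:rigid}
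\sum_i\nu_i'=\sum_i\nu_i,\qquad\Big|\sum_i\nu_i'\nu_i'^T-\sum_i\nu_i\nu_i^T\Big|\le\rho
\end{equation}
is a permutation of it. Every tuple of length one is rigid. We claim that if $(\nu_1,\ldots,\nu_{r-1})$ is rigid, then so is $(\nu_1,\ldots,\nu_r)$ whenever $|\nu_r|$ is large enough.

To see this, assume Equation (\ref{eq:rigid}), and reorder so that $|\nu'_r|$ is the largest of the $|\nu_i'|$. Put $S=\sum_i\nu_i$, $u=S-\nu_r$ and $u'=S-\nu_r'$. With constants that depend neither on $\nu_r$ nor on the $\nu'_i$,
\[
\sum_{i\ne i'}\nu_i'\nu_{i'}'^T=SS^T-\sum_i\nu_i\nu_i^T+O(1)=uS^T+Su^T+O(1).
\]
The entries on the left sum to at least $2|\nu'_r||u'|\ge2|S||u'|/r$, so $u'=O(1)$. The left side is therefore $u'S^T+Su'^T+O(1)$, and $d=u'-u$ satisfies $dS^T+Sd^T=O(1)$. The Frobenius norm of this matrix is at least the product of the Euclidean norms of $d$ and $S$. As $d$ is an integer vector, $d=0$ for large $|\nu_r|$. Thus $\nu'_r=\nu_r$, and rigidity of the shorter tuple proves the claim.

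Now choose $\nu_1,\ldots,\nu_k$ in turn, with $m<|\nu_1|<\cdots<|\nu_k|$ and each large enough for rigidity. In the coefficient of $t^{\nu_1+\cdots+\nu_k}$ in $P(f)$, consider the monomial $q^{R_0+\sum_i\nu_i\nu_i^T}$. Any contribution to it comes from a product of at most $k$ terms of $f$, whose indices, padded with zeros, satisfy Equation (\ref{eq:rigid}). These indices are therefore a permutation of the $\nu_i$, and the contribution comes from the leading part of $P_{R_0}$. Hence
\[
k!\,\tilde P(c_{\nu_1},\ldots,c_{\nu_k})=0 .
\]
For fixed $\nu_1,\ldots,\nu_{k-1}$ this holds for all large $|\nu_k|$. By the spanning hypothesis, it holds with an arbitrary last argument. Repeating this for $\nu_{k-1},\ldots,\nu_1$ gives $\tilde P=0$, a contradiction.
\end{proof}

Let $2\le l\le L$, and suppose that the expansion of $f_{l+1}$ is free. Then every nontrivial linear combination of the coordinates of $h_l$ has infinitely many nonzero coefficients. This is the spanning hypothesis for the coefficients of $h_l$. Those coefficients lie in the field generated by the numbers in (b) for levels $l+1,\ldots,L$. By (b) and Lemma \ref{lm:free}, the expansion of $f_l$ is free. Downward induction reaches $f_2$ and proves (\ref{eq:goal}). \qed

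\section{Proof of Theorem \ref{thm:arith}}

Index the classes by $b\in\mathcal B$, and put $G_b=e^{a_b}F_b$. Given the effect $w$, the distribution $P_w$ of an observation is proportional to $\sum_be^{bw}G_b$. For every $D$,
\begin{equation}\label{eq:tensor}
\Big(\sum_be^{bw}G_b\Big)^{\otimes D}=\sum_se^{sw}T_s,\qquad
T_s=\sum_{u_1+\cdots+u_D=s}G_{u_1}\otimes\cdots\otimes G_{u_D},
\end{equation}
where $s$ ranges over the sums of $D$ elements of $\mathcal B$.

\subsection{Step 1: Identifiability when $N\ge2D(\mathcal B)$}

Let $D=D(\mathcal B)$, and mark an equivalent model by primes. By Appendix \ref{app:span}, the two sets of experts span the same space $V$. The distribution of $2D$ observations is $\E[P_w^{\otimes D}\otimes P_w^{\otimes D}]$, a positive semidefinite form on the dual of $V^{\otimes D}$. By the identity principle, its range is
\[
W=\operatorname{span}\{P_w^{\otimes D}:w\in\R\}.
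\]
So $W$ is common to both models. By Equation (\ref{eq:tensor}), it consists of the tensors whose coefficient at $G_{u_1}\otimes\cdots\otimes G_{u_D}$ depends only on $\sum_iu_i$.

Define a linear map $\Lambda$ on $V$ by $\Lambda F'_k=b'_{1k}F'_k$. Then $e^{t\Lambda}P'_w$ is proportional to $P'_{w+t}$, so $(e^{t\Lambda})^{\otimes D}$ preserves $W$. Write $\Lambda G_u=\sum_b\Lambda_{bu}G_b$. Put $c_d(b)=\Lambda_{b,b+d}$ if $b+d\in\mathcal B$, and $c_d(b)=0$ otherwise. Apply $(e^{t\Lambda})^{\otimes D}$ to the tensor in Equation (\ref{eq:tensor}) and differentiate at $t=0$. The result lies in $W$, and its coefficient at $G_{u_1}\otimes\cdots\otimes G_{u_D}$ is
\[
e^{(u_1+\cdots+u_D)w}\sum_de^{dw}\sum_{i=1}^Dc_d(u_i).
\]
As $w$ is arbitrary, each $c_d$ is $D$-additive, and hence $2$-additive.

Let $d\in\mathcal B-\mathcal B$ be nonzero. The relation $(b+d)+u=b+(u+d)$ shows that $c_d(b)-c_d(b+d)$ has the same value $\alpha$ for all $b$ with $b+d\in\mathcal B$. Since $c_d(b)=0$ when $b+d\notin\mathcal B$, we obtain $c_d=\alpha h_d$. But $h_d$ is not $D$-additive, so $\alpha=0$.

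Thus $\Lambda$ is diagonal in the basis $(F_b)$. Its eigenvalues are distinct, so each $F'_k$ is a multiple of some $F_b$, and hence equal to it.

\subsection{Step 2: Non-identifiability when $N<D(\mathcal B)$}

There is a nonzero $d\in\mathcal B-\mathcal B$ for which $h_d$ is $N$-additive. (For $N=1$ any such $d$ will do.) For $t\ge0$, define measures $G_b^t$ by the following identity in $w$:
\[
\sum_be^{bw}G_b^t=\sum_be^{bw}(1+te^{dw})^{h_d(b)}G_b .
\]
This is possible because $b+kd\in\mathcal B$ for $0\le k\le h_d(b)$. The $G_b^t$ are positive measures. They are obtained from the $G_b$ by a triangular matrix with unit diagonal, so they are linearly independent. Normalizing them gives the experts and intercepts of an MMoE with the same loadings. For $t>0$, at least one new expert is a proper mixture of the old ones, and so differs from all of them.

Take $D=N$ in Equation (\ref{eq:tensor}), and let $\bar T_s$ be $T_s$ normalized to a probability measure. By $N$-additivity, $H(s)=\sum_ih_d(u_i)$ is well defined for $s=\sum_iu_i$. In the new model, the conditional distribution of the $N$ observations is proportional to $\sum_se^{sw}(1+te^{dw})^{H(s)}T_s$. It therefore equals $\sum_s\varphi_{t,s}(w)\bar T_s$, for a probability vector $\varphi_t(w)$ that tends to $\varphi_0(w)$ as $t\to0$.

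The coordinates of $\varphi_0$ are positive multiples of distinct exponentials, divided by a common factor. By the identity principle they are linearly independent in $L^2(\Phi_1)$. They sum to one, so after one coordinate is dropped their covariance matrix is nonsingular. For small $t>0$, Lemma \ref{lm:tilt} gives an atomless $\Phi_1'$ with $\int\varphi_t\,d\Phi_1'=\int\varphi_0\,d\Phi_1$. With this distribution for the effect, the new model is equivalent to the original one. \qed

\end{appendices}
\end{document}
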